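# Loss Alone Is Enough: Optimal Rates for Dynamic Sample Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-Aware Reweighting (GAR) selects minibatch weights from per-sample loss gaps and gradient inner products. Its known guarantee on smooth convex finite sums is the $O(T^{-1/2})$ bound of uniform SGD minus a margin of unquantified size. We show that, under the same assumptions and without interpolation, reweighting improves the rate itself. Weights that are a capped linear function of the loss gaps achieve $\widetilde O(T^{-2/3})$ for every batch size $b\ge2$, and $\widetilde O(T^{-2})$ under strong convexity. They use no gradient information and no memory. With one counter per example, the convex rate also holds without the optimal per-sample losses that the analysis of GAR requires. A lower bound covering every reweighting rule with a constant step size matches the convex rate up to a logarithm. Finally, optimally tuned GAR achieves $\widetilde O(T^{-3/5})$, and for $b=2$ this exponent is exact. A loss-only rule can therefore be polynomially faster than GAR in the worst case.

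## 1 Introduction

Dynamic sample reweighting replaces the minibatch average of gradients by a weighted average chosen during training. The paper *Loss Alone Is Not Enough* (Anonymous, 2026) shows that weights computed from losses add the gradient covariance to the local curvature, which can destabilize the iteration. It proposes GAR as a remedy. Its main guarantee (Theorem 4 there) states that, for $\eta\le 1/(2L)$,

$$\mathbb E[f(\bar x_T)-f(x^\star)]\le \frac{\|x_0-x^\star\|^2}{\eta T}+\frac{\eta\sigma^2}{b}-\frac2T\sum_{t<T}\mathbb E[\Gamma_t],\qquad \Gamma_t\ge0. \tag{1}$$

No positive lower bound on $\Gamma_t$ is given, so the resulting rate is $O(T^{-1/2})$, as for uniform weights. The weights also require the values $f_i(x^\star)$.

This leaves a basic question open: *how fast can reweighted SGD converge, and does the best rate require gradient geometry?* We find that the added curvature is useful. It acts exactly in the directions of the gradient noise. At a temperature proportional to the step size, it makes the noise term quadratic in $\eta$. Our contributions are as follows.

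- A memoryless loss-only rule satisfies both the uniform-SGD bound and a second bound with noise term $\widetilde O(\eta^2)$ (Theorem 1). The second bound has no explicit dependence on the number of examples, and it is dimension-free for generalized linear models.
- We obtain a last-iterate rate of $\widetilde O(T^{-2})$ under strong convexity (Corollary 1). We also remove the need for $f_i(x^\star)$ in the convex rate (Corollary 2).
- We prove a lower bound for all reweighting rules, including rules that know the objective and the future minibatches. It matches our bounds in the step size, batch size and number of examples, up to a logarithm (Theorem 2).
- We improve the rate of GAR itself to $\widetilde O(T^{-3/5})$. For $b=2$, no step size and temperature give a better exponent (Theorem 3).

### 1.1 Related Work

Apart from (1), the closest guarantee we know is for the idealized stochastic Polyak method of Gower et al. (2025), which also uses $f_i(x^\star)$. Without interpolation, its rates are $O(T^{-1/2})$ for smooth convex problems and $O(T^{-1})$ for strongly convex ones.

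The form of our weights is not new. Scoring by excess loss appears in Mindermann et al. (2022), and capped linear scores appear in Sow et al. (2025). Linear weights arise in $\chi^2$-robust optimization (Duchi & Namkoong, 2019; Levy et al., 2020). Wei et al. (2025) apply robust optimization to excess losses and prove fast statistical rates for the exact empirical minimizer. Our results concern the iterates of SGD at a fixed batch size.

Our analysis adapts two earlier ideas. The first is the linear feedback of the self-balancing walk of Alweiss et al. (2021). Lu et al. (2022) use such walks to order examples across epochs from their gradients, whereas here the loss gaps supply the feedback. The second is comparison with a moving point near $x^\star$, which Mishchenko et al. (2020) use to obtain an $n$-dependent $T^{-2/3}$ rate for random reshuffling.

The counters in Corollary 2 are related to self-repellent sampling (Hu et al., 2024) and to learning the optimal losses (Garrigos et al., 2023). Our lower bounds turn noise into drift through a one-sided quadratic, a device used for local SGD by Woodworth et al. (2020). Variance-reduced methods such as SAGA (Defazio et al., 2014) are faster in $T$ after passes over the data, but they are not reweighting rules.

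## 2 Problem Setup

Let $f=\frac1n\sum_{i=1}^n f_i$, and fix a minimizer $x^\star$. At step $t$, the minibatch $B_t=(i_{t,1},\dots,i_{t,b})$ consists of $b\ge2$ independent uniform indices. Let $G_t$ have columns $\nabla f_{i_{t,j}}(x_t)$. Reweighted SGD is

$$x_{t+1}=x_t-\eta G_tw_t,\qquad w_t\in\Delta_b, \tag{2}$$

where $\Delta_b$ is the probability simplex. A fixed preconditioner $P\succ0$ reduces to this case under $x\mapsto P^{1/2}x$, so we use Euclidean norms. We write

$$u=\tfrac1b\mathbf 1,\qquad d_{t,j}=f_{i_{t,j}}(x_t)-f_{i_{t,j}}(x^\star),\qquad \bar x_T=\tfrac1T\sum_{t<T}x_t,\qquad \mathcal E_T=\mathbb E[f(\bar x_T)-f(x^\star)].$$

We make the same two assumptions as in (1).

**Assumption 1.** *Every $f_i$ is convex and $L$-smooth.*

**Assumption 2.** *For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.*

Our upper bounds use Assumption 2 only at $x^\star$. Put $a_i=\nabla f_i(x^\star)$ and $C=\frac1n\sum_i a_ia_i^\top$. Let $r$ be the rank of $C$, and let $\Pi_C$ be the orthogonal projector onto its range. Fix positive bounds

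$$D\ge\|x_0-x^\star\|,\qquad M\ge\max_i\|a_i\|,\qquad \lambda\ge\|C\|.$$

Fix also $H\succeq0$ with $f(x^\star+z)-f(x^\star)\le\frac12z^\top Hz$ for all $z$, and set $\Lambda=\operatorname{tr}(\Pi_CH\Pi_C)$.

These definitions add no assumption. One can always take $M^2=n\sigma^2$, $\lambda=\sigma^2$ and $H=LI$, which gives $\Lambda=rL$. For generalized linear models $f_i(x)=\varphi_i(\langle c_i,x\rangle)$ with $0\le\varphi_i''\le1$ and $\|c_i\|^2\le L$, the choice $H=\frac1n\sum_i c_ic_i^\top$ gives $\Lambda\le L$. Finally, define

$$\ell=\log\!\Big(6bT^3\big(1+\tfrac{MT}{LD}\big)^2\Big),\qquad \tau_0=\eta\Big(4\lambda+\frac{576M^2\ell}{b}\Big). \tag{3}$$

## 3 Faster Convergence with Loss-Only Reweighting

### 3.1 Capped linear weights

Let $W=\{w\in\Delta_b:\frac1{2b}\le w_j\le\frac3{2b}\text{ for all }j\}$. For a score vector $s\in\mathbb R^b$, define

$$\Phi_\tau(s)=\operatorname{Proj}_W\Big(u+\frac{s}{b\tau}\Big). \tag{4}$$

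This Euclidean projection can be computed by sorting. The map $\Phi_\tau$ is permutation-equivariant, shift-invariant and affine near $0$. It therefore belongs to the loss-only class of Anonymous (2026), with sensitivity $\gamma_\Phi=1/\tau$.

### 3.2 Global guarantee: a noise term quadratic in the step size

**Theorem 1 (Loss-only convergence).** *Suppose Assumptions 1 and 2 hold, $0<\eta\le\frac1{4L}$ and $\tau\ge\tau_0$. Then (2) with $w_t=\Phi_\tau(d_t)$ satisfies*

$$\mathcal E_T\le\min\left\{\frac{D^2}{\eta T}+\frac{\eta\sigma^2}{b},\ \ \frac{2D^2}{\eta T}+\frac{147\,\eta\tau\Lambda}{b}\right\}. \tag{5}$$

*In particular, $\tau=\tau_0$ and a tuned step size give*

$$\mathcal E_T=O\left(\frac{LD^2}{T}+\Big(\frac{\Lambda\,(\lambda+M^2\ell/b)\,D^4}{bT^2}\Big)^{1/3}\right).$$

The first bound in (5) is the uniform-SGD part of (1), on half its step-size range. The second changes the exponent from $1/2$ to $2/3$. Its parameters can be independent of $n$, so the gain can occur within a single pass over the data.

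The proof compares $x_t-x^\star$ with a linear self-balancing walk $z_t$ driven by the same minibatches. The walk absorbs the gradient noise, yet its variance is only $O(\eta\tau/b)$ in each direction. Monotonicity of $\Phi_\tau$ then gives a descent inequality for the difference. Appendices A and B contain the details.

**Corollary 1 (Strong convexity).** *If, in addition, $f$ is $\mu$-strongly convex, then*

$$\mathbb E\|x_T-x^\star\|^2\le2D^2\exp(-\eta\mu T/4)+\frac{1470\,\eta\tau\Lambda}{b\mu}+\frac{D^2}{T^2}.$$

*For large $T$, taking $\eta=8\log T/(\mu T)$ and $\tau=\tau_0$ gives $\widetilde O(T^{-2})$.*

**Relation to the instability results.** The slowdown in Anonymous (2026) arises when the weighting map is fixed and the covariance grows. Their two-cycle requires $\eta(L+\sigma^2/\tau)>2$, on an instance with $\|C\|=\sigma^2$. Our conditions $\eta L\le1/4$ and $\tau\ge4\eta\lambda$ exclude this regime, so the results are consistent.

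### 3.3 Removing the optimal losses

Let $N_{t,i}=\sum_{k<t}\sum_{j:\,i_{k,j}=i}w_{k,j}$ be the total weight that example $i$ has received. Let $V_\star=\frac1n\sum_i(f_i(x^\star)-f(x^\star))^2$.

**Corollary 2 (Observable scores).** *Suppose Assumptions 1 and 2 hold, $b\le n$ and $0<\eta\le\frac1{4L}$. Choose $\rho>0$ with $\rho^2\ge n\max\{\sigma^2,V_\star/D^2\}$. Let $\ell_\rho$ be $\ell$ with $M$ replaced by $\rho$, and put $\tau=1160\,\eta\rho^2\ell_\rho/b$. Then the weights $w_t=\Phi_\tau(s_t)$, with*

$$s_{t,j}=f_{i_{t,j}}(x_t)-\eta\rho^2N_{t,i_{t,j}},$$

*satisfy*

$$\mathcal E_T\le\frac{4D^2}{\eta T}+O\Big(\frac{nL\eta^2\sigma^2\ell_\rho}{b^2}\Big).$$

Only an upper bound on $V_\star$ is needed, and it enters the guarantee logarithmically. Here the counters can supply the balancing that the gaps supplied before. The price is a factor $n$, as for random reshuffling.

## 4 Why No Reweighting Rule Is Faster

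**Theorem 2 (Lower bound for arbitrary weights).** *There is an absolute constant $c>0$ with the following property. Let $L,\sigma,D,\eta>0$ and $2b\le n\le bT/4$. There is an $n$-component instance satisfying Assumptions 1 and 2, with $\|x_0-x^\star\|=D$, $\max_i\|a_i\|\le\sigma$ and $\|C\|\le\sigma^2/n$, on which every choice of weights in (2) has*

$$\mathcal E_T\ge c\min\left\{LD^2,\ \frac{D^2}{\eta T}+\frac{\eta\sigma^2}{b}\min\Big\{1,\frac{nL\eta}{b}\Big\}\right\}. \tag{6}$$

*The weights may depend on the instance and on all minibatches, including future ones.*

Suppose $\eta\le1/(4L)$ and the outer minimum in (6) is attained by its second entry. Then the better of Theorem 1 and Corollary 2 matches (6) up to a logarithm. On the hard instance, Theorem 1 alone matches it, with $M=\sigma$, $\lambda=\sigma^2/n$ and $\Lambda\le nL$.

Minimizing over $\eta$ shows that every rule with a constant step size has worst-case error

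$$\Omega\left(\min\left\{LD^2,\ \frac{\sigma D}{\sqrt{bT}},\ \Big(\frac{nL\sigma^2D^4}{b^2T^2}\Big)^{1/3}\right\}\right).$$

The obstruction is that an example is typically absent for about $n/b$ steps, during which no rule can give it weight. Appendix C converts the resulting fluctuation into a bias that survives averaging.

## 5 The Exact Exponent of Geometry-Aware Reweighting

GAR chooses $w_t\in\Delta_b$ to minimize

$$-d_t^\top w+\frac\eta2\|G_tw\|^2+\tau\sum_jw_j\log w_j. \tag{7}$$

**Theorem 3 (Rate of GAR).**

*(i) Under the hypotheses of Theorem 1, GAR satisfies*

$$\mathcal E_T=O\Big(\frac{D^2}{\eta T}+\frac{rL\eta\tau}{b}+\frac{\eta^2M^4\ell^2}{\tau}+L\eta^2M^2\Big).$$

*For fixed problem parameters, $\eta\asymp T^{-2/5}$ and $\tau\asymp T^{-1/5}\log T$ give $\mathcal E_T=O(T^{-3/5}\log T)$.*

*(ii) Let $b=2$ and $L=\sigma=D=1$. There are absolute constants $c,T_0>0$ such that, for all $T\ge T_0$, $\eta>0$ and $\tau\ge0$, some instance with four components in dimension at most six satisfies Assumptions 1 and 2 and gives GAR an error $\mathcal E_T\ge cT^{-3/5}$.*

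On the whole class in (ii), Theorem 1 applies with $M=2$, $\lambda=1$ and $\Lambda\le3$. It gives $\widetilde O(T^{-2/3})$ with a single tuning. Thus no estimate of the margin in (1) can recover Theorem 1.

The gap comes from a conflict in the choice of temperature. At high temperature, GAR suppresses the noise only weakly, which costs $\eta\tau$. At low temperature, it underweights examples with large gradients, which costs $\eta^2/(\eta+\tau)$. Appendix D proves both parts.

## 6 Conclusion

For reweighted SGD with a constant step size, the optimal worst-case exponent of the averaged iterate on smooth convex finite sums is $2/3$, and a loss-only rule attains it. GAR attains $3/5$, which is exact for $b=2$.

Our lower bounds do not cover varying step sizes or momentum, and the exponent of GAR for $b>2$ is only located in $[3/5,2/3]$. We have not optimized constants, and we make no claim about nonconvex training.

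## A The Comparison Walk

Throughout Appendices A and B, $\eta\le1/(4L)$ and $\tau\ge\tau_0$. Let $A_t=[a_{i_{t,1}},\dots,a_{i_{t,b}}]$, $\Pi_\perp=I-\frac1b\mathbf 1\mathbf 1^\top$ and $S_t=\frac1bA_t\Pi_\perp A_t^\top$. Define $z_0=0$ and

$$v_t=u+\frac{\Pi_\perp A_t^\top z_t}{b\tau},\qquad z_{t+1}=z_t-\eta A_tv_t=\Big(I-\frac\eta\tau S_t\Big)z_t-\eta A_tu. \tag{8}$$

Call $B_t$ *regular* if $\|A_t\|^2\le b\tau/(2\eta)$ in operator norm. In that case $0\preceq\frac\eta\tau S_t\preceq\frac12I$. Let $J_t$ be the indicator that $B_0,\dots,B_{t-1}$ are all regular.

### A.1 Concentration

**Lemma 1.** *A minibatch is irregular with probability at most $4b\,\mathrm e^{-\ell}$.*

*Proof.* For independent random matrices $0\preceq X_j\preceq I$, Tropp (2012, Lemmas 3.4 and 5.8) gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j\Big)\le\operatorname{tr}\exp\Big((\mathrm e-1)\sum_j\mathbb EX_j\Big).$$

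Apply this to $Y=A_tA_t^\top/M^2$. Since $\mathrm e^x-1\le x\mathrm e^x$ and $\operatorname{tr}C\le M^2$,

$$\mathbb E\operatorname{tr}(\mathrm e^Y-I)\le\operatorname{tr}(\mathrm e^{2bC/M^2}-I)\le2b\,\mathrm e^{2b\lambda/M^2}.$$

An irregular batch has $\|Y\|\ge2b\lambda/M^2+\ell$, and hence $\operatorname{tr}(\mathrm e^Y-I)\ge\frac12\mathrm e^{2b\lambda/M^2+\ell}$. Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $\nu=9\eta\tau/b$. For every $t$, every unit vector $q$ and every $|\theta|\le b/(12\eta M)$,*

$$\mathbb E\big[J_t\exp(\theta\langle q,z_t\rangle)\big]\le\exp(\nu\theta^2).$$

*Proof.* We begin with a scalar inequality. Let $X_1,\dots,X_b$ be i.i.d. and centered, with $|X_j|\le M$. Let $\bar X$ be their mean and $\hat V=\frac1b\sum_j(X_j-\bar X)^2$. We claim that

$$\mathbb E\exp\big(s\bar X-9s^2\hat V/b\big)\le1\qquad\text{for }|s|\le b/(12M). \tag{9}$$

Put $m=\lfloor b/2\rfloor\ge b/3$ and $\gamma=s/m$, so that $|\gamma|M\le1/4$. The variable $U=\frac\gamma2(X_1+X_2)-\gamma^2(X_1-X_2)^2$ satisfies $U\le1$ and

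$$\mathbb EU=-2\gamma^2\,\mathbb EX_1^2,\qquad \mathbb EU^2\le(\gamma^2+16\gamma^4M^2)\,\mathbb EX_1^2\le2\gamma^2\,\mathbb EX_1^2.$$

Therefore $\mathbb E\mathrm e^U\le1+\mathbb EU+\mathbb EU^2\le1$. By independence, the same bound holds for the sum of such variables over $m$ disjoint pairs.

Following Hoeffding (1963), average this sum over all permutations of the indices. The average equals $s\bar X-\frac{2b}{m(b-1)}s^2\hat V$. Since $\frac{2b}{m(b-1)}\le\frac9b$ for all $b\ge2$, Jensen's inequality gives (9).

Now run (8) backward. Set $q_{t-1}=q$. For $k=t-1,\dots,0$, set $q_{k-1}=(I-\frac\eta\tau S_k)q_k$ if $B_k$ is regular, and $q_{k-1}=0$ otherwise. Then $\|q_k\|\le1$, and $q_k$ depends only on $B_{k+1},\dots,B_{t-1}$.

Apply (9) with $X_j=\langle q_k,a_{i_{k,j}}\rangle$ and $s=-\eta\theta$, integrating out $B_0,B_1,\dots$ in that order. This yields

$$\mathbb E\exp\Big(-\eta\theta\sum_{k<t}\langle q_k,A_ku\rangle-\frac{9\eta^2\theta^2}{b}\sum_{k<t}q_k^\top S_kq_k\Big)\le1.$$

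When $J_t=1$, unrolling (8) gives $\langle q,z_t\rangle=-\eta\sum_k\langle q_k,A_ku\rangle$. On the same event, $\|q_{k-1}\|^2\le\|q_k\|^2-\frac\eta\tau q_k^\top S_kq_k$, so $\sum_kq_k^\top S_kq_k\le\tau/\eta$. The lemma follows. ∎

### A.2 Good steps

By (3), the values $\theta=\pm\sqrt{\ell/\nu}$ and $\theta=\pm1/\sqrt\nu$ are admissible in Lemma 2. Markov's inequality and $x^2\le\mathrm e^x+\mathrm e^{-x}$ give, respectively,

$$\mathbb P\big(J_t=1,\ |\langle q,z_t\rangle|>2\sqrt{\nu\ell}\big)\le2\mathrm e^{-\ell},\qquad \mathbb E[J_t\langle q,z_t\rangle^2]\le2\mathrm e\nu\le\frac{49\eta\tau}{b}. \tag{10}$$

The walk stays in the range of $C$. Summing over an orthonormal eigenbasis of $\Pi_CH\Pi_C$ in that range gives

$$\mathbb E[J_t\,z_t^\top Hz_t]\le K:=\frac{49\eta\tau\Lambda}{b},\qquad \mathbb E[J_t\|z_t\|^2]\le\frac{49\,r\eta\tau}{b}. \tag{11}$$

Call step $t$ *good* if $B_t$ is regular and

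$$\|A_t^\top z_t\|_\infty\le6M\sqrt{\eta\tau\ell/b}. \tag{12}$$

The right side is at most $\tau/4$. Hence on a good step $v_t\in W$, and shift invariance gives $v_t=\Phi_\tau(A_t^\top z_t)$.

Let $I_t\le J_t$ be the indicator that steps $0,\dots,t-1$ are good. Since $B_t$ is independent of $(J_t,z_t)$, Lemma 1, (10) and a union bound give $\mathbb P(I_T=0)\le6bT\mathrm e^{-\ell}$.

## B Proofs for Loss-Only Reweighting

Write $e_t=x_t-x^\star$ and $y_t=e_t-z_t$. Define

$$R_i(z)=f_i(x^\star+z)-f_i(x^\star)-\langle a_i,z\rangle.$$

Each $R_i$ is convex and $L$-smooth, with minimum $R_i(0)=0$. Their average is $R(z)=f(x^\star+z)-f(x^\star)$. Let $\hat R_t$ be their average over $B_t$. Convexity gives $\mathcal E_T\le\frac1T\sum_{t<T}\mathbb E\hat R_t(e_t)$.

For any fixed $w\in\Delta_b$, the map $e\mapsto e-\eta\sum_jw_j\nabla R_{i_{t,j}}(e)$ is nonexpansive and fixes $0$. Hence $\|e_t\|\le D+\eta Mt$ for every reweighting rule. Together with (3) and the bound on $\mathbb P(I_T=0)$, this gives, for $t\le T$,

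$$\mathbb E[(1-I_T)\|e_t\|^2]\le\frac{D^2}{T^2},\qquad \mathbb E[(1-I_T)\hat R_t(e_t)]\le\frac{LD^2}{2T^2}\le\frac{D^2}{\eta T}. \tag{13}$$

Within a single step we drop $t$ and index the sampled components by $j$. Put $g_w=\sum_jw_j\nabla R_j(e)$, so that $Gw=Aw+g_w$.

**Lemma 3 (Comparison inequality).** *For all $w,v\in\Delta_b$ and all $z$, the vector $p=Gw-Av=A(w-v)+g_w$ satisfies*

$$\langle p,e-z\rangle\ge\langle w-v,d-A^\top z\rangle+\sum_jv_jR_j(e)+\frac{\|g_w\|^2}{4L}-\frac12\sum_jw_jR_j(2z).$$

*If $z=0$, then $4L$ may be replaced by $2L$.*

*Proof.* Since $d_j=\langle a_j,e\rangle+R_j(e)$,

$$\langle A(w-v),e-z\rangle=\langle w-v,d-A^\top z\rangle-\sum_j(w_j-v_j)R_j(e).$$

Smoothness and convexity give

$$\langle\nabla R_j(e),e\rangle\ge R_j(e)+\frac{\|\nabla R_j(e)\|^2}{2L},\qquad \langle\nabla R_j(e),e-2z\rangle\ge R_j(e)-R_j(2z).$$

Average these two inequalities, or use only the first if $z=0$. Sum with weights $w_j$, use $\sum_jw_j\|\nabla R_j(e)\|^2\ge\|g_w\|^2$, and add the identity above. ∎

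### B.1 Proof of Theorem 1

Projections are firmly nonexpansive, so

$$\langle\Phi_\tau(s)-\Phi_\tau(s'),s-s'\rangle\ge b\tau\|\Phi_\tau(s)-\Phi_\tau(s')\|^2. \tag{14}$$

*Second bound.* On a good step, (14) and regularity give

$$\langle w-v,d-A^\top z\rangle\ge2\eta\|A(w-v)\|^2.$$

We also have $y_{t+1}=y_t-\eta p$ and $\frac\eta2\|p\|^2\le\eta\|A(w-v)\|^2+\|g_w\|^2/(4L)$. Expand $\|y_{t+1}\|^2$ and apply Lemma 3, using $v_j\ge\frac1{2b}$ and $w_j\le\frac3{2b}$. This gives

$$\|y_{t+1}\|^2\le\|y_t\|^2-\eta\hat R_t(e_t)+\tfrac32\eta\hat R_t(2z_t). \tag{15}$$

Telescoping on the event $I_T=1$ yields

$$I_T\sum_{t<T}\hat R_t(e_t)\le\frac{D^2}\eta+\frac32\sum_{t<T}J_t\hat R_t(2z_t).$$

By independence and (11), $\mathbb E[J_t\hat R_t(2z_t)]=\mathbb E[J_tR(2z_t)]\le2K$. Adding (13) gives $\mathcal E_T\le2D^2/(\eta T)+3K$, as claimed.

*First bound.* Apply Lemma 3 and (14) with $z=0$ and $v=u=\Phi_\tau(0)$. Since $\|Gw\|^2\le2\|Au\|^2+4\|A(w-u)\|^2+4\|g_w\|^2$ and $4\eta\le1/L$,

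$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\langle Au,e_t\rangle-2\eta\hat R_t(e_t)+2\eta^2\|Au\|^2+\big[4\eta^2\|A(w-u)\|^2-2\eta b\tau\|w-u\|^2\big].$$

The bracket is nonpositive on a regular batch. It is always at most $\eta^2M^2$, because $\|w-u\|_1\le1/2$. By Lemma 1, its expectations sum to at most $4bT\eta^2M^2\mathrm e^{-\ell}\le D^2$.

Conditionally on the past, $Au$ has mean zero and second moment at most $\sigma^2/b$. Therefore

$$2\eta\sum_{t<T}\mathbb ER(e_t)\le2D^2+2T\eta^2\sigma^2/b,$$

which completes the proof of (5).

For $\tau=\tau_0$, the second bound has the form $2D^2/(\eta T)+Q\eta^2$ with $Q=O(\Lambda(\lambda+M^2\ell/b)/b)$. Taking $\eta=\min\{1/(4L),(D^2/(QT))^{1/3}\}$ gives the stated rate. ∎

### B.2 Proof of Corollary 1

Convexity and smoothness give

$$\hat R_t(e_t)\le\tfrac12\hat R_t(2y_t)+\tfrac12\hat R_t(2z_t)\le L\|y_t\|^2+\tfrac12\hat R_t(2z_t).$$

So the right side of (15) is nonnegative on every step. We may therefore multiply (15) by $I_{t+1}$ and then replace $I_{t+1}$ by $I_t$ on the right.

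Strong convexity gives $R(e_t)\ge\frac\mu4\|y_t\|^2-R(z_t)$. With $Y_t=\mathbb E[I_t\|y_t\|^2]$ and (11), we obtain

$$Y_{t+1}\le(1-\eta\mu/4)Y_t+\tfrac72\eta K,\qquad\text{so}\qquad Y_T\le D^2\mathrm e^{-\eta\mu T/4}+14K/\mu.$$

Finally, use $\|e_T\|^2\le2\|y_T\|^2+2z_T^\top Hz_T/\mu$ when $I_T=1$, and (13) otherwise. The total coefficient of $K/\mu$ is $30$. ∎

### B.3 Proof of Corollary 2

Introduce $\theta\in\mathbb R^n$ with $\theta_0=0$, and define

$$\tilde f_i(x,\theta)=f_i(x)+\rho\Big(\theta_i-\frac1n\sum_k\theta_k\Big).$$

These functions are convex and $L$-smooth, and their average is $f(x)$. Choose the minimizer $(x^\star,\theta^\star)$ with $\theta_i^\star=(f(x^\star)-f_i(x^\star))/\rho$. At this point every $\tilde f_i$ equals $f(x^\star)$.

Iteration (2) on the lifted problem gives $\theta_{t,i}=-\eta\rho(N_{t,i}-t/n)$. The lifted gaps thus equal $s_t$ up to a common shift. Hence the rule in the corollary is exactly the rule of Theorem 1 for the lifted problem.

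We have $\|\theta^\star\|^2=nV_\star/\rho^2\le D^2$, $\|a_i\|^2\le\rho^2$ and $\|C\|\le\rho^2/n$. The lifted parameters can therefore be taken as

$$\tilde D^2=2D^2,\qquad \tilde M^2=2\rho^2,\qquad \tilde\lambda=2\rho^2/n,\qquad \tilde H=\operatorname{diag}(LI,0).$$

The lifted logarithm is $\ell_\rho$. Since $b\le n$, the chosen $\tau$ is at least the lifted threshold (3).

Let $A=[a_1,\dots,a_n]$. The lifted covariance has range $\{(Ac,\rho c):c\perp\mathbf 1\}$. For an orthonormal basis $(Ac_k,\rho c_k)$ of this range, $\rho^2\sum_kc_kc_k^\top$ is a diagonal block of an orthogonal projector, so it is at most $I$. Thus

$$\tilde\Lambda=L\sum_k\|Ac_k\|^2\le L\|A\|_F^2/\rho^2\le nL\sigma^2/\rho^2.$$

Substituting into the second bound of (5) proves the corollary. ∎

## C Proof of the General Lower Bound

The notation introduced here is used only in this appendix and in D.2. The letter $c$ denotes positive absolute constants that may change between occurrences.

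Given an integer $k\ge1$ and $\kappa>0$, put $\mu=1/(4\eta T)$ and $\alpha=\sqrt{\mu/(k\kappa)}$. On $(p,q,s)\in\mathbb R^k\times\mathbb R\times\mathbb R$, define

$$\phi(p,q,s)=\frac\kappa2\sum_{l=1}^k\big[(p_l-\alpha q)_+^2+(-p_l-\alpha q)_+^2\big]+\frac\mu2(q^2+s^2).$$

This function is convex and $\max\{2\kappa,3\mu\}$-smooth, with minimum $\phi(0)=0$.

**Lemma 4 (Fluctuations create bias).** *Let $T\ge4$ and $\eta\kappa\le1$. Suppose $f_i(x)=\phi(p,q,s)+\langle a_i,x\rangle$, where the $a_i$ sum to zero and have no $q$ or $s$ component. The variable $x$ may have further coordinates. Start at $s_0=D$ with all other coordinates zero, and take $x^\star=0$. For any weights,*

$$\mathcal E_T\ge\frac{D^2}{16\eta T}+\frac{\kappa\,\Xi^2}{2048\,k},\qquad \Xi:=\frac1T\sum_{0\le t\le T/2}\mathbb E\|p_t\|_1.$$

*Moreover, each coordinate of $\tilde p_t:=p_t-\eta\nabla_p\phi(x_t)$ equals the corresponding coordinate of $p_t$ times a factor in $[1-\eta\kappa,1]$.*

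*Proof.* The update gives $q_{t+1}\ge(1-\eta\mu)q_t$, so $q_t\ge0$. This implies the last assertion.

Since $(p_l-\alpha q)_++(-p_l-\alpha q)_+\ge|p_l|-\alpha q$,

$$q_{t+1}\ge(1-2\eta\mu)q_t+\eta\kappa\alpha\|p_t\|_1.$$

Using $(1-2\eta\mu)^T\ge\frac12$, we get

$$\mathbb E\bar q_T\ge\frac{\eta\kappa\alpha}{2T}\sum_{t<T}(T-1-t)\,\mathbb E\|p_t\|_1\ge\frac{\eta\kappa\alpha T\,\Xi}{8}.$$

Also $s_t=(1-\eta\mu)^tD\ge3D/4$ for $t\le T$. The bound follows from $\phi\ge\frac\mu2(q^2+s^2)$ and Jensen's inequality. ∎

### C.1 Proof of Theorem 2

If $\eta T<1/L$, take every component equal to $Ls^2/8$, with $s_0=D$. Then $s_t\ge3D/4$ for $t\le T$, and $\mathcal E_T\ge LD^2/16$.

Otherwise take $k=n$, $\kappa=\min\{L/2,\ b/(n\eta)\}$ and

$$f_i=\phi+\sigma\Big(p_i-\frac1n\sum_lp_l\Big).$$

These components are $L$-smooth. Their gradient deviations are constant, with norm at most $\sigma$, and $\|C\|=\sigma^2/n$.

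Let $m=\lfloor n/(2b)\rfloor$. Then $n/(4b)\le m\le T/8$ and $\eta\kappa m\le1/2$. An index $l$ is absent from $B_t,\dots,B_{t+m-1}$ with probability at least $1-bm/n\ge1/2$.

On that event, whatever the weights, each of these steps multiplies $p_l$ by a factor in $[1-\eta\kappa,1]$ and adds $\eta\sigma/n$. Any product of at most $m$ such factors lies in $[\frac12,1]$. Therefore

$$|p_{t,l}|+|p_{t+m,l}|\ge\frac{m\eta\sigma}{2n}.$$

Taking expectations and summing over $l$ gives $\mathbb E\|p_t\|_1+\mathbb E\|p_{t+m}\|_1\ge m\eta\sigma/4$. Summing over $0\le t\le T/4$ gives $\Xi\ge m\eta\sigma/32\ge n\eta\sigma/(128b)$. By Lemma 4,

$$\mathcal E_T\ge\frac{D^2}{16\eta T}+c\,\frac{\kappa n\eta^2\sigma^2}{b^2},$$

which implies (6). ∎

## D Proofs for Geometry-Aware Reweighting

### D.1 Proof of Theorem 3(i)

We use the walk (8) and the notation of Appendix B, with $x_t$ now the GAR iterates. Up to a multiple of $\mathbf 1$, stationarity of (7) gives

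$$d=\tau\log w+\eta G^\top Gw.$$

On a good step, $|bv_j-1|\le\frac12$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, (12) shows that, up to a multiple of $\mathbf 1$,

$$A^\top z=\tau\log v+\varepsilon,\qquad \|\varepsilon\|_\infty\le144\eta M^2\ell/b\le72\eta M^2\ell.$$

Let $\omega=\|w-v\|_1$ and $\delta=G(w-v)=p-g_v$. Pinsker's inequality, applied in both directions, gives

$$\langle w-v,d-A^\top z\rangle\ge\tau\omega^2-72\eta M^2\ell\,\omega+\eta\langle\delta,Gw\rangle.$$

Here $Gw=p+Av$, and

$$\langle\delta,p\rangle\ge\tfrac12\|p\|^2-\tfrac12\|g_v\|^2,\qquad \langle\delta,Av\rangle\ge-M(M\omega+\|g_w\|+\|g_v\|).$$

Insert these bounds in Lemma 3. Use $\|g_v\|^2\le2L\sum_jv_jR_j(e)$ on half of the term $\sum_jv_jR_j(e)$, and $v_j\ge\frac1{2b}$ on the other half. With $R_j(2z)\le2L\|z\|^2$, this gives

$$\begin{aligned}\langle p,y\rangle-\tfrac\eta2\|p\|^2\ge{}&\tfrac14\hat R(e)-L\|z\|^2+\big[\tau\omega^2-73\eta M^2\ell\,\omega\big]\\&+\Big[\frac{\|g_w\|^2}{4L}-\eta M\|g_w\|\Big]+\Big[\frac{\|g_v\|^2}{8L}-\eta M\|g_v\|\Big].\end{aligned}$$

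The three brackets sum to at least $-(73\eta M^2\ell)^2/(4\tau)-3L\eta^2M^2$. The left side equals $(\|y_t\|^2-\|y_{t+1}\|^2)/(2\eta)$. Telescoping on $I_T=1$ and applying (11) and (13) proves the bound. The stated tuning satisfies $\eta\le1/(4L)$ and $\tau\ge\tau_0$ for large $T$. ∎

### D.2 Proof of Theorem 3(ii)

If $\eta\le T^{-2/5}$ or $\eta\ge1$, apply Theorem 2 with $n=4$. So assume $T^{-2/5}<\eta<1$. It suffices to prove $\mathcal E_T\ge c\eta^{3/2}$.

We use Lemma 4 with $k=1$. For instances of that form, completing the square in (7) shows that GAR minimizes

$$\frac1{2\eta}\|x_t-\eta G_tw\|^2+\tau\sum_jw_j\log w_j. \tag{16}$$

In particular, the next iterate is unique even when $\tau=0$.

**High temperature: $\tau\ge\sqrt\eta$.** Take $\kappa=1/4$, $\epsilon^2=\sqrt\eta/4$, and two copies each of $\phi+\epsilon p$ and $\phi-\epsilon p$. Assumptions 1 and 2 hold with $L=\sigma=1$.

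Let $\zeta_t\in\{-1,0,1\}$ be the mean of the two sampled signs. If $\zeta_t\ne0$, then $p_{t+1}=\tilde p_t-\eta\epsilon\zeta_t$. Otherwise (16) gives $p_{t+1}=\tilde p_t-\eta\epsilon\tanh(\epsilon p_{t+1}/\tau)$. Since $\epsilon^2/\tau\le1/4$, in both cases

$$|p_{t+1}-p_t+\eta\epsilon\zeta_t|\le\tfrac\eta4(|p_t|+|p_{t+1}|).$$

Let $m=\lceil1/\eta\rceil$, which is at most $T/4$ for large $T$. Sum over $m$ consecutive steps. By Khintchine's inequality, a sum of $m$ of the $\zeta_j$ has expected absolute value at least $c\sqrt m$. Therefore

$$c\,\eta\epsilon\sqrt m\le\mathbb E|p_t|+\mathbb E|p_{t+m}|+\frac\eta2\sum_{j=t}^{t+m}\mathbb E|p_j|.$$

Sum over $0\le t\le T/4$ and use $\eta(m+1)\le3$. This gives $\Xi\ge c\epsilon\sqrt\eta$, and Lemma 4 gives $\mathcal E_T\ge c\eta^{3/2}$.

**Low temperature: $0\le\tau<\sqrt\eta$.** Take $\kappa=\mu$ and $\epsilon^2=\mu(\eta+\tau)$, so that $\epsilon^2\le1/4$ for large $T$. Add a coordinate $\xi$, and set

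$$f_1=\phi+\epsilon p+\xi,\qquad f_2=\phi+\epsilon p-\xi,\qquad f_3=f_4=\phi-\epsilon p.$$

Assumptions 1 and 2 again hold with $L=\sigma=1$. Put $\varrho=\eta/2+\tau$. Only two kinds of minibatch offer a choice of update.

*Opposite batches* consist of components 1 and 2, and have probability $1/8$. Here $\xi_{t+1}=\xi_t-\eta\gamma$, where $\gamma$ is the difference of the weights. By (16), $\gamma$ has the sign of $\xi_t$ and $\eta|\gamma|\le|\xi_t|$. Moreover, $\eta\gamma+\tau\operatorname{artanh}\gamma=\xi_t$ unless $|\gamma|=1$. Hence $|\xi|$ does not increase, and it decreases by at least $\eta/2$ when $|\xi_t|>\varrho$.

*Cross batches* pair component 1 (sign $\varsigma=+1$) or component 2 (sign $\varsigma=-1$) with component 3 or 4. Each sign has probability $1/4$. Write $(1-\beta_\varsigma)/2$ for the weight on component 1 or 2. Then

$$\xi_{t+1}=\xi_t-\eta\varsigma\frac{1-\beta_\varsigma}2,\qquad p_{t+1}=\tilde p_t+\eta\epsilon\beta_\varsigma.$$

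Minimizing (16) gives

$$\beta_\varsigma=\chi\Big(\frac\eta4-\frac{\varsigma\xi_t}2-\epsilon\tilde p_t\Big),$$

where $\chi$ is the inverse of $\beta\mapsto\eta(\frac14+\epsilon^2)\beta+\tau\operatorname{artanh}\beta$. When $\tau=0$, this inverse is clipped to $[-1,1]$. The function $\chi$ is odd, nondecreasing and $4/(\eta+\tau)$-Lipschitz.

*Step 1: $\xi_t$ is often small.* The mean displacement of $\xi$ given a cross batch is $\eta(\beta_+-\beta_-)/4$, whose product with $\xi_t$ is nonpositive. The displacements from batches $(1,1)$ and $(2,2)$ cancel in expectation. Every displacement has size at most $\eta$. Writing $\mathbb E_t$ for expectation given the past, we obtain

$$\mathbb E_t\xi_{t+1}^2\le\xi_t^2-\frac\eta8|\xi_t|\,\mathbf 1\{|\xi_t|>\varrho\}+\eta^2.$$

Telescoping and Markov's inequality give, for every $N$,

$$\sum_{t<N}\mathbb P\big(|\xi_t|\le\max\{\varrho,16\eta\}\big)\ge N/2.$$

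From such a state, 32 consecutive opposite batches bring $|\xi|$ to at most $\varrho$. This event has probability $8^{-32}$. Hence

$$\sum_{j<t}\mathbb P(|\xi_j|\le\varrho)\ge c\,(t-32). \tag{17}$$

*Step 2: small $\xi_t$ biases the weights.* When $\tilde p_t=0$, the average of $\beta_+$ and $\beta_-$ is $\psi(\xi_t)$, where

$$\psi(\xi)=\tfrac12\Big[\chi\big(\tfrac{|\xi|}2+\tfrac\eta4\big)-\chi\big(\tfrac{|\xi|}2-\tfrac\eta4\big)\Big]\ge0.$$

Suppose $|\xi|\le\varrho$. The interval between the two arguments then contains a subinterval of $[0,\eta/8+\tau/2]$ of length $\eta/8$. On this subinterval $0\le\chi\le\frac12$, so $\chi'\ge(\eta/2+4\tau/3)^{-1}$. It follows that

$$\psi(\xi)\ge\frac{\eta}{24(\eta+\tau)}\qquad\text{for }|\xi|\le\varrho. \tag{18}$$

*Step 3: the bias accumulates.* Batches contained in $\{1,2\}$ and batches contained in $\{3,4\}$ are equally likely, and they move $\tilde p_t$ by opposite amounts. Using the Lipschitz bound on $\chi$,

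$$\mathbb E_tp_{t+1}=\tilde p_t+\frac{\eta\epsilon}4(\beta_++\beta_-)\ge p_t-3\eta\mu|p_t|+\frac{\eta\epsilon}2\psi(\xi_t).$$

Since $3\eta\mu\le1/T$, summing and using (17) and (18) gives, for $t\le T/2$,

$$\mathbb E|p_t|\ge\mathbb Ep_t\ge c\,(t-32)\frac{\eta^2\epsilon}{\eta+\tau}-\Xi.$$

Sum over $t\le T/2$ and divide by $T$. For large $T$ this gives $\Xi\ge cT\eta^2\epsilon/(\eta+\tau)$. Now apply Lemma 4 with $\kappa=\mu$, and use $\epsilon^2=\mu(\eta+\tau)$ and $\mu\eta T=1/4$:

$$\mathcal E_T\ge c\mu\,\Xi^2\ge c\,\frac{\eta^2}{\eta+\tau}\ge c\,\eta^{3/2}.$$

In both temperature ranges, $\mathcal E_T\ge c\eta^{3/2}\ge cT^{-3/5}$. ∎
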